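# When are regular and contingent workers substitutes? A characterization for dynamic staffing with backlog

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a firm that can backlog work at linear cost but cannot store output. Demand is revealed in independent pieces. The firm calls on labor contracts that have linear wages and reliable capacities, and that may differ in wage, calendar and notice within a period. We prove that any two such contracts are substitutes under optimal dynamic staffing, over any finite horizon, if each piece of demand is log-concave. The condition is exact: every other distribution with finite mean makes two contracts complements in some one-period model. Under log-concavity, greedy hiring of a given number of contracts attains a fraction $1-1/e$ of the best possible saving, and calling an uncapped agency with better information never raises the optimal regular staff. We also examine two monotonicity properties of optimal pool sizes that Pinker and Larson stated without proof. Both hold with log-concave demand, reliable attendance and no guaranteed hours, and both can fail with binomial absenteeism. Guaranteed hours are treated when backlog costs at least as much as overtime.

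*Keywords:* Manpower planning; Dynamic programming; Supermodularity; Log-concavity

## 1. Introduction and literature review

A service firm can meet uncertain demand with regular staff, on-call workers, agency labor and overtime. It is usually assumed that having more of one makes the others less valuable. This assumption underlies the concern that contingent work displaces permanent jobs, and it also guides the search for good staffing plans.

Pinker and Larson (2003) modeled a firm that hires $N$ regular and $M$ contingent workers and then manages its backlog as demand is revealed. They stated the following observations without proof, and proposed the second as a way to shorten their computations.

- **(O1)** Access to contingent workers does not raise the optimal $N$.
- **(O3)** The optimal $M$ for a given $N$ is non-increasing in $N$.

When decisions are sequential there is a reason to doubt such statements. One worker may help in one scenario and a second worker in another. Together they may allow the firm to drop a precaution that neither could replace alone, and then they are complements.

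In this paper we identify the demand distributions for which this cannot happen. For independent demand, linear wages and backlog costs, and reliable capacities, all contracts are substitutes if demand is log-concave (Theorem 1). No other distribution with finite mean has this property (Theorem 2). The result depends on the feature by which Pinker and Larson distinguished services from production, namely that finished work cannot be stored. If storage is allowed, it fails even for uniform demand.

The closest earlier results concern decisions made once demand is known. Shapley (1962), Gale and Politof (1981) and Granot and Veinott (1985) identify substitutes and complements in deterministic assignment and network flow problems. Their inequalities can be averaged over demand scenarios, but not when earlier decisions are shared among scenarios. Anderson et al. (2017, 2019) prove submodularity results for supply options that are exercised once, after demand is observed. In that setting they can also optimize the capacity reservations, which we hold fixed. Martínez-de-Albéniz and Simchi-Levi (2005) characterize optimal policies for multi-period option portfolios with inventory. Berman and Larson (1994) and Dong and Ibrahim (2020) size mixed workforces in other models. We know of no earlier substitution theorem for arbitrarily many contracts exercised at arbitrarily many information stages.

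Our proof has two parts. One is an exchange argument for random shadow prices, which holds for every distribution. The other is the known fact that convolution with a log-concave density preserves the dispersive order, and that this property characterizes log-concavity (Lewis and Thompson, 1981; Lynch et al., 1983). We reprove the forms of it that we need.

Section 2 formulates the model and Section 3 states the results. Section 4 gives examples that mark their limits, and Section 5 concludes. The main proofs are in Appendix A.

### Nomenclature

| Symbol | Meaning |
|---|---|
| $\xi_k$ | work revealed at arrival step $k$ |
| $w_k,\ m_k$ | wage and capacity at staffing step $k$ |
| $h_k$ | backlog penalty at closing step $k$ |
| $Z(m)$ | minimum expected operating cost with capacities $m$ |
| $N,\ M$ | numbers of regular and contingent workers |
| $V,\ G$ | number of periods and guaranteed fraction of contingent shifts |
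| $c_{rw},\ c_{cw},\ c_{ot}$ | regular, contingent and overtime wages |
| $c_f$ | fixed cost per contingent worker |
| $c_b,\ c_B$ | backlog penalty in ordinary periods and in the last period |

## 2. Model formulation

### 2.1. Definitions and assumptions

*Order of events.* The state $x\in\mathbb R$ is the known work net of labor already committed. It starts at zero. The horizon is a fixed finite sequence of steps $k=1,\dots,n$, each of one of three kinds.

- At an **arrival step**, $\xi_k$ is observed and $x$ becomes $x+\xi_k$.
- At a **staffing step**, the manager chooses $u\in[0,m_k]$ and pays $w_ku$, where $w_k\ge0$. The state becomes $x-u$.
- At a **closing step**, a period ends and the firm pays $h_kx^+$, where $h_k\ge 0$. The state becomes $x^+$, so unused labor is lost.

The last step is a closing step with $h_n>0$. Otherwise the order is arbitrary. The position of a staffing step within its period represents the notice that the workers receive.

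*Demand process.* The $\xi_k$ are independent and have finite means. They need not be identically distributed, and they may be negative, as forecast revisions can be. A distribution is *log-concave* if it is a point mass or has a log-concave density on $\mathbb R$. Examples are the normal, uniform and logistic distributions, and gamma distributions with shape at least one. Non-degenerate lattice distributions are not log-concave in this sense.

*Contracts.* Let $Z(m)$ be the minimum expected wage and backlog cost over non-anticipating policies, given the capacity vector $m=(m_k)$. A *contract* is a vector $a\ge0$ that is added to $m$. It may cover any set of periods, with several wage tiers and notice times. Additive fixed payments do not affect whether contracts are substitutes, so we omit them from $Z$.

### 2.2. Pool sizing problem formulation

The model of Pinker and Larson has $V$ periods. We set all productivities to one, since other values only rescale wages and capacities. Period $t$ consists of:

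1. an arrival $\phi_t$;
2. regular capacity $N$, at no further wage;
3. a call for $u_t\le M$ contingent shifts;
4. an arrival $\theta_t$;
5. overtime at wage $c_{ot}$, up to $O=\mathrm{OT}_{rw}N+\mathrm{OT}_{cw}M$;
6. a closing step with penalty $c_b$, or $c_B$ if $t=V$.

We call this the case of *reliable attendance*. Under *binomial attendance*, the regular capacity is an independent binomial variable $n_t$ with $N$ trials, observed together with $\phi_t$. Its mean then replaces $N$ in $O$.

The contingent pool is guaranteed $K=GMV$ paid shifts. Write $U=\sum_tu_t$, and let $L$ be the total overtime and backlog cost. The pool sizing objective is

$$C(N,M)=c_{rw}NV+c_fM+\inf E\big[c_{cw}\max(K,U)+L\big],$$

where the infimum is over policies. Let $\bar C(N,M)$ be the same objective with $\max(K,U)$ replaced by $\max(K,EU)$. It describes a guarantee on expected hours. We optimize staff sizes over a finite rectangle of non-negative integers containing $(0,0)$, and take the smallest minimizer in case of ties.

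## 3. Analysis

Section 3.1 characterizes when contracts are substitutes and draws consequences for information and hiring. Section 3.2 applies the characterization to pool sizing.

### 3.1. Dynamic optimization

**Theorem 1.** *In the model of Section 2.1, suppose that every arrival is log-concave. Then for all $m,a,b\ge0$,*

$$Z(m+a)-Z(m+a+b)\ \le\ Z(m)-Z(m+b). \tag{1}$$

**Proof.** See Appendix A. □

Thus signing contract $a$ never raises the saving from contract $b$, even though all staffing decisions are re-optimized.

The proof uses the convex conjugate of the cost-to-go function, whose argument $p$ is a shadow price of work. A staffing step adds $m_k(p-w_k)^+$ to the conjugate. We show that under log-concavity, capacity at any later step also adds a convex non-decreasing function of $p$. Future labor therefore acts like a portfolio of labor available now. An exchange argument then shows that two such portfolios interfere with each other.

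**Theorem 2.** *Let $\nu$ be a distribution with finite mean that is not log-concave. There is a one-period model, with a deterministic initial workload and exactly two random arrivals, both distributed as $\nu$, in which (1) fails for some $m,a,b\ge0$.*

**Proof.** See Appendix A. □

Together the theorems say that (1) holds in all models whose random arrivals have distribution $\nu$ if and only if $\nu$ is log-concave.

In particular, (1) can fail for Poisson demand, but only by a bounded amount. Suppose arrival $k$ is within Wasserstein-1 distance $\delta_k$ of a log-concave distribution, and let $\bar p_k$ be the sum of the backlog penalties from step $k$ onward. Then (1) holds up to an error of $4\sum_k\bar p_k\delta_k$, as shown after Lemma A.1. For a Poisson arrival one can take $\delta_k=1$ whatever its mean. This follows by applying the mean central limit bound of Goldstein (2010) to binomial approximations.

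#### 3.1.1. The value of information

An *uncapped agency* has one staffing step in each period, with capacity tending to infinity. Let $\tau$ list the positions of these steps. Let $Z^\tau(m)$ be the limiting cost, where $m$ lists all other capacities.

**Proposition 1.** *Suppose that every arrival is log-concave. Let $\tau'$ be at least as late as $\tau$ in each period, with the same wages. Then the value of information $Z^\tau(m)-Z^{\tau'}(m)$ is non-negative and non-increasing in $m$. Consequently, with reliable attendance, the optimal regular staff under $\tau'$ is no larger than under $\tau$.*

**Proof.** See Appendix A. □

Information is therefore worth more to a firm that has shifted work from its own staff to the agency. For uncapped agencies, this proves a form of the complementarity between information and flexibility that Pinker and Larson observed numerically.

#### 3.1.2. Choosing among many contracts

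**Proposition 2.** *Suppose that every arrival is log-concave and that $j$ of $J$ candidate contracts may be signed. Repeatedly signing the contract that lowers $Z$ most attains at least $1-1/e$ of the largest possible reduction in $Z$. This requires $O(jJ)$ one-dimensional dynamic programs.*

**Proof.** By Theorem 1, the reduction is a non-decreasing submodular function of the set signed, and it vanishes on the empty set. For such functions the greedy rule has the stated guarantee under a cardinality constraint (Nemhauser et al., 1978). □

No polynomial algorithm achieves a larger constant unless P = NP, because the problem contains maximum coverage (Feige, 1998). To see this, give each element a period with unit demand and unit penalty, followed by a period in which free capacity clears the backlog. Each set becomes a contract offering one free unit in the periods of its elements.

### 3.2. Pool-sizing problem

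Consider the inequality

$$C(N,M')+C(N',M)\le C(N,M)+C(N',M'),\qquad N\le N',\quad M\le M'. \tag{2}$$

It implies (O3). Indeed, if $M$ is optimal for $N$, then (2) gives $C(N',M)\le C(N',M')$ for every $M'\ge M$. In the same way, the case $M=0$ of (2) implies (O1).

**Theorem 3.** *Consider the model of Section 2.2.*

*(a) Suppose attendance is reliable, arrivals are log-concave and $G=0$. Then (2), (O1) and (O3) hold for all non-negative cost parameters.*

*(b) Suppose attendance is reliable, arrivals are log-concave and $\min(c_b,c_B)\ge c_{ot}$. Then for every $G\in[0,1]$ the function $\bar C$ satisfies (2), and*

$$\bar C\le C\le\bar C+\tfrac12c_{cw}\,\sigma,\qquad\text{where } \sigma^2=\sum_{t=1}^V(\operatorname{Var}\phi_t+\operatorname{Var}\theta_t).$$

*(c) Suppose $\min(c_b,c_B)\ge c_{ot}$. Then (O1) holds for every $G\in[0,1]$ and all arrival distributions with finite means, under reliable or binomial attendance.*

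**Proof.** See Appendix A. □

Under (b), a planner who confines the search at $N'$ to pools no larger than the optimal pool at $N\le N'$ loses at most $c_{cw}\sigma$. With stationary demand this is $O(V^{-1/2})$ per period. The cost condition in (b) and (c) holds in the experiments that Pinker and Larson report, and (c) applies to those experiments as they stand.

## 4. Numerical results

The following examples are solved exactly.

**Example 1: absenteeism refutes (O1) and (O3).** Take $V=2$, $G=0$, $\phi_t=1$ and $\theta_t=0$. Each regular worker attends with probability $1/2$. Let $\mathrm{OT}_{rw}=1$ and $\mathrm{OT}_{cw}=0$, so that $O=N/2$. The costs are

$$c_{rw}=18,\quad c_{ot}=128,\quad c_{cw}=256,\quad c_b=16,\quad c_B=640,\quad c_f=\tfrac12 .$$

For $N=2$ or $3$, the only non-trivial decision arises when nobody attends in period 1. The firm then postpones an amount $y\in[0,1]$ and does the rest by overtime, at 128 per unit.

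For $N=2$, the expected marginal cost of postponing is at least $16+128/2+256/4=144$. Nothing is postponed, and the operating cost is 64 for every $M$.

For $N=3$, the operating cost without postponement is 32. The marginal cost of postponing is $16+128/2=80$ for $y<1/2$. For $y>1/2$ it is $16+48+640/8=144$ if $M=0$, and $16+48+256/8=96$ if $M\ge1$. The decision arises with probability $1/8$. The operating cost is therefore 29 if $M=0$ and 27 if $M\ge 1$. This gives the following values of $C$.

| | $M=0$ | $M\ge1$ |
|---|---|---|
| $N=2$ | $136$ | $136+M/2$ |
| $N=3$ | $137$ | $135+M/2$ |

All other staff sizes cost more: at least 256 for $N=0$, at least $36+8+96=140$ for $N=1$, and at least 144 for $N\ge4$.

The firm hires two regular workers when contingent labor is unavailable, and three when it is available. Its optimal pool is 0 at $N=2$ and 1 at $N=3$. The contingent worker is a backup who makes it safe to wait for tomorrow's regular staff.

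**Example 2: storage destroys substitution.** Demand is uniform on $[0,1]$ in period 1 and equals 1 in period 2. In period 1, labor costs 2 before demand is seen and 4 afterward. In period 2 it costs 1. All capacities are 1 and the backlog penalties are 5. Suppose, contrary to our model, that surplus output from period 1 can be used in period 2.

Contract $a$ offers one free unit in period 2. Contract $b$ offers one unit at wage 3 after period 1 demand is seen. The first decision is a newsvendor problem, with optimal mismatch cost $c_uc_o/[2(c_u+c_o)]$ for underage cost $c_u$ and overage cost $c_o$. Contract $b$ lowers $c_u$ from 2 to 1, and contract $a$ raises $c_o$ from 1 to 2. Hence $b$ saves $1/12$ without $a$ and $1/6$ with it.

**Example 3: information and a capped pool.** Take $V=2$, $N=G=0$, no overtime, $c_{cw}=c_b=1$ and $c_B=3$, with demand as in Example 2. The value of seeing period 1 demand before calling the pool is again a newsvendor mismatch cost, with $c_o=1$. For $M=1$ we have $c_u=3$ and the value is $3/8$. For $M=2$ we have $c_u=1$ and the value is $1/4$. So with non-stationary demand, information and the size of a capped pool need not be complements.

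## 5. Conclusions

For a firm with linear costs, independent demand, reliable capacity and no storage, log-concavity is exactly the condition that makes all labor contracts substitutes. It supports monotone searches over pool sizes and gives a guarantee for greedy hiring. When attendance is random, contingent labor can instead increase permanent employment.

We have not determined whether the error term in Theorem 3(b) is needed for (O3). Nor have we treated guaranteed hours when backlog is cheaper than overtime, dependent arrivals, or notice that extends across the end of a period.

## Appendix A. Proofs

We use elementary conjugate duality (Rockafellar, 1970) and four standard facts.

**Property A.1** (majorization; see Marshall et al., 2011). *Let $\pi,\tilde\pi$ be bounded non-decreasing functions on $(0,1)$. Suppose $\int_0^u\tilde\pi\ge\int_0^u\pi$ for all $u$, with equality at $u=1$. Then $\int_0^1\alpha(\tilde\pi)\le\int_0^1\alpha(\pi)$ for every continuous convex $\alpha$.*

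**Property A.2** (see Saumard and Wellner, 2014). *A weak limit of log-concave distributions is log-concave.*

**Property A.3** (Fan, 1953). *If a real function is convex in one argument on a convex set, and affine in the other on a compact interval, then its inf-max equals its max-inf.*

**Property A.4** (Efron–Stein inequality; Steele, 1986). *If a function of independent random variables is 1-Lipschitz in each of them, its variance is at most the sum of their variances.*

Throughout, $F$ is a continuous convex function on a non-degenerate compact interval $I$, equal to $+\infty$ outside $I$. Its conjugate is $F^*(x)=\max_{p\in I}\{px-F(p)\}$. We write $F\preceq\tilde F$ if $\tilde F-F$ is convex and non-decreasing on $I$.

For an arrival $\xi$, define

$$AF=\big(E\,F^*(\cdot+\xi)\big)^*.$$

For a penalty $h\ge 0$ and $I=[0,\bar p]$, define

$$BF(p)=\min\{F(q):q\in I,\ q\ge p-h\},\qquad 0\le p\le\bar p+h .$$

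**Lemma A.1.** *The function $AF$ is continuous and convex on $I$, and infinite outside $I$. Let $Q$ be the quantile function of $\xi$. For $p$ in the interior of $I$,*

$$AF(p)=\min\Big\{\int_0^1\big[F(\pi(u))-\pi(u)Q(u)\big]\,du\ :\ \pi:(0,1)\to I\text{ measurable},\ \int_0^1\pi=p\Big\}. \tag{A.1}$$

*The minimum is attained by a non-decreasing $\pi$.*

**Proof.** Put $f=F^*$ and $\bar f(x)=Ef(x+\xi)$. The slopes of $f$, and hence those of $\bar f$, lie in $I$ and tend to its endpoints as $x\to\pm\infty$. So $AF$ is infinite outside $I$.

For feasible $\pi$ and any $x$, Fenchel's inequality gives $F(\pi)-\pi Q\ge\pi x-f(x+Q)$. After integration, this shows that the objective in (A.1) is at least $AF(p)$. Taking $\pi$ constant shows that $AF$ is finite on all of $I$. A closed convex function that is finite on a compact interval is continuous there.

For interior $p$, choose $x$ with $p\in\partial\bar f(x)=[Ef'_-(x+\xi),Ef'_+(x+\xi)]$. Some convex combination $\pi$ of $f'_-(x+Q)$ and $f'_+(x+Q)$ has mean $p$. It is non-decreasing and makes Fenchel's inequality an equality. □

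Let $f_k(x)$ be the cost-to-go just before step $k$, and let $F_k=f_k^*$. The domain of $F_k$ is $[0,\bar p_k]$, which does not depend on $m$. We have $F_n=0$ on $[0,h_n]$, and

$$F_k=\begin{cases}F_{k+1}+m_k(\cdot-w_k)^+&\text{at a staffing step},\\ AF_{k+1}&\text{at an arrival step},\\ BF_{k+1}&\text{at a closing step},\end{cases}\qquad Z(m)=-\min_pF_1(p). \tag{A.2}$$

The first case is the conjugate of an infimal convolution, and the second is the definition of $A$. In the third, $f_k(x)=h_kx^++f_{k+1}(x^+)$. So for $p\ge0$,

$$F_k(p)=\sup_{x\ge0}\{(p-h_k)x-f_{k+1}(x)\}=\min_{q\ge p-h_k}F_{k+1}(q).$$

All three operations are monotone and commute with adding constants. They are therefore non-expansive in the supremum norm. By (A.1), $A$ also commutes with adding affine functions, and replacing $Q$ by $\tilde Q$ at step $k$ changes $F_k$ by at most $\bar p_k\int|Q-\tilde Q|$. Applying this to each of the four terms in (1) gives the error bound stated after Theorem 2.

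**Lemma A.2.** *Let $\alpha_1,\alpha_2$ be continuous, convex and non-decreasing on $I=[0,\bar p]$. For $T=B$, and for $T=A$ with any arrival distribution,*

$$T(F+\alpha_1+\alpha_2)+TF\le T(F+\alpha_1)+T(F+\alpha_2).$$

**Proof.** For $T=B$, let $q_1,q_2$ attain the two minima on the right. Use $\min(q_1,q_2)$ in the first term on the left and $\max(q_1,q_2)$ in the second. The $F$ terms on the two sides agree, and each $\alpha_i$ term on the left is no larger than on the right.

For $T=A$, by continuity it suffices to take $p$ interior. Let $\pi_i$ be a non-decreasing minimizer in (A.1) for $F+\alpha_i$, and put $\Lambda_i(u)=\int_0^u\pi_i$. Define

$$\pi_3=\big(\max(\Lambda_1,\Lambda_2)\big)',\qquad \pi_0=\big(\min(\Lambda_1,\Lambda_2)\big)'.$$

Both have mean $p$. The derivatives of $\Lambda_1$ and $\Lambda_2$ agree almost everywhere on $\{\Lambda_1=\Lambda_2\}$. Hence, for almost every $u$, the pair $(\pi_0(u),\pi_3(u))$ is a permutation of $(\pi_1(u),\pi_2(u))$.

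The function $\max(\Lambda_1,\Lambda_2)$ is convex, so $\pi_3$ is non-decreasing. Property A.1 then gives $\int\alpha_i(\pi_3)\le\int\alpha_i(\pi_i)$ for $i=1,2$. The function $\pi_0$ need not be monotone, but it is feasible in (A.1). Therefore

$$\begin{aligned}A(F+\alpha_1+\alpha_2)(p)+AF(p)&\le\int\big[F(\pi_3)+F(\pi_0)-(\pi_3+\pi_0)Q+\alpha_1(\pi_3)+\alpha_2(\pi_3)\big]\\&\le\sum_{i=1}^2\int\big[F(\pi_i)+\alpha_i(\pi_i)-\pi_iQ\big].\end{aligned}$$

The last expression equals $A(F+\alpha_1)(p)+A(F+\alpha_2)(p)$. □

**Lemma A.3.** *Let $F\preceq\tilde F$ on $[0,\bar p]$. Then $BF\preceq B\tilde F$. If $\xi$ is log-concave, then also $AF\preceq A\tilde F$.*

**Proof.** Put $\alpha=\tilde F-F$. Almost everywhere, the derivative of $B\tilde F-BF$ is zero for $p<h$. For $p>h$ it is

$$(F'+\alpha')^+-(F')^+=\min\{\alpha',(F'+\alpha')^+\},$$

evaluated at $p-h$. This is non-negative and non-decreasing, which proves the first claim.

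The second claim is the dispersive order theorem cited in Section 1. We prove it by the variation diminishing argument of Karlin (1968). If $\xi$ is constant, then $AF(p)=F(p)-p\xi$ and the claim is clear. So let $\xi$ have a log-concave density $\psi$.

The right derivatives of $F^*$ and $\tilde F^*$ are

$$P(x)=\big|\{p:F'(p)\le x\}\big|,\qquad \tilde P(x)=\big|\{p:F'(p)+\alpha'(p)\le x\}\big|, \tag{A.3}$$

where $|\cdot|$ is Lebesgue measure on $(0,\bar p)$.

Fix $s\in\mathbb R$ and put $\Delta(y)=P(y)-\tilde P(y+s)$. Choose $p_s\in[0,\bar p]$ such that $\alpha'\le s$ to its left and $\alpha'\ge s$ to its right. Choose $y_s\in[-\infty,\infty]$ such that $F'\le y_s$ to the left of $p_s$ and $F'\ge y_s$ to the right. For $y<y_s$, only prices below $p_s$ contribute to $P(y)$ or $\tilde P(y+s)$, so $\Delta(y)\le0$. For $y>y_s$, all those prices contribute to both, so $\Delta(y)\ge0$.

Let $S^\pm(x)=E\Delta^\pm(x+\xi)$, where $\Delta^\pm$ are the positive and negative parts. For $x<x'$ and $y<y'$, log-concavity gives

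$$\psi(y-x)\,\psi(y'-x')\ge\psi(y'-x)\,\psi(y-x').$$

Multiplying by $\Delta^-(y)\Delta^+(y')$ and integrating yields $S^-(x)S^+(x')\ge S^+(x)S^-(x')$. Consequently

$$\text{there are no }x<x'\text{ with }E\Delta(x+\xi)>0>E\Delta(x'+\xi). \tag{A.4}$$

Outside a countable set of prices, $x(p)=(AF)'(p)$ and $\tilde x(p)=(A\tilde F)'(p)$ exist. They are the unique solutions of $EP(x+\xi)=p$ and $E\tilde P(x+\xi)=p$, respectively. Since $\tilde P\le P$, we have $\tilde x\ge x$.

Suppose that $\tilde x(p)-x(p)>s>\tilde x(p')-x(p')$ for some $p<p'$ and some $s$. Then $x(p)<x(p')$ and $E\Delta(x(p)+\xi)>0>E\Delta(x(p')+\xi)$. This contradicts (A.4). Hence $\tilde x-x$ is non-negative and non-decreasing, as required. □

**Proof of Theorem 1.** Let superscripts $0,1,2,3$ refer to the capacities $m$, $m+a$, $m+b$ and $m+a+b$. We show by backward induction that

$$F_k^0\preceq F_k^1,\qquad F_k^0\preceq F_k^2,\qquad F_k^3+F_k^0\le F_k^1+F_k^2. \tag{A.5}$$

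At $k=n$ the four functions coincide. A staffing step preserves (A.5) by (A.2).

At an arrival or closing step, with operator $T$, Lemma A.3 preserves the first two relations. Put $\alpha_i=F^i_{k+1}-F^0_{k+1}$ for $i=1,2$. By monotonicity of $T$ and Lemma A.2,

$$F_k^3+F_k^0\le T(F^0_{k+1}+\alpha_1+\alpha_2)+TF^0_{k+1}\le F_k^1+F_k^2 .$$

This completes the induction. Finally, $Z=-BF_1(0)$ for a closing operator with $h=0$. One more application of the last display, with this operator, gives (1). □

**Proof of Theorem 2.** Suppose that (1) holds in all the models described. Let $A$ be the arrival operator of $\xi\sim\nu$. We derive a contradiction in three steps.

*Step 1: an inequality implied by (1).* Consider an initial workload $x_0\ge0$, then three blocks of staffing steps separated by the two arrivals, then a closing step with penalty 1. By (A.2),

$$Z=-\min_{p\in[0,1]}\big\{-x_0p+W_0(p)+A(W_1+AW_2)(p)\big\}.$$

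Here $W_j$ is the contribution of block $j$. It can be any piecewise linear, convex, non-decreasing function vanishing at zero. Let contract $a$ add a function $\alpha$ of this kind to $W_2$, and let contract $b$ add a function $\beta$ of this kind to $W_1$.

Constants cancel in (1), and linear terms with positive slope added to the $W_j$ can be offset through $x_0$. By uniform approximation, (1) therefore extends to all continuous convex $W_j$ and all continuous, convex, non-decreasing $\alpha$ and $\beta$. Take $W_0=\lambda|\cdot-p|$ and let $\lambda\to\infty$. For any $F\preceq\tilde F$ and any continuous convex $W$, we obtain

$$A(W+A\tilde F+\beta)+A(W+AF)\le A(W+A\tilde F)+A(W+AF+\beta) \tag{A.6}$$

at every $p\in[0,1]$. Adding an affine function to $\beta$ changes both sides equally. So (A.6) holds for every Lipschitz convex $\beta$.

*Step 2: a pair $F\preceq\tilde F$ for which $A\tilde F-AF$ is strictly concave on an interval.* Let $\zeta$ be an independent centered normal variable. By Property A.2, we can choose its variance positive and so small that $\xi+\zeta$ is not log-concave. The density $\psi$ of $-(\xi+\zeta)$ is smooth and positive. Hence there are $y$ and $d>0$ with

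$$\psi'(y)\psi(y-d)-\psi'(y-d)\psi(y)>0. \tag{A.7}$$

Let $F^{(d)}$ be the result of applying the arrival operator of $\zeta$ to the function $d\,(p-\frac12)^+$ on $[0,1]$. Lemma A.3 gives $F^{(d)}\preceq F^{(d')}$ for $d'>d$. The conjugate of $AF^{(d)}$ is

$$J_d(y)=\tfrac12E\big[(y+\xi+\zeta)^++(y+\xi+\zeta-d)^+\big],$$

and $J_d''(y)=\frac12[\psi(y)+\psi(y-d)]$.

Vary $d$ while holding $p=J_d'(y)$ fixed. Then $y$ moves at the rate $\psi(y-d)/[\psi(y)+\psi(y-d)]$, and $J_d''(y)$ changes at the rate

$$\frac{\psi'(y)\psi(y-d)-\psi'(y-d)\psi(y)}{2[\psi(y)+\psi(y-d)]}.$$

This is positive by (A.7). Now $(AF^{(d)})''(p)=1/J_d''(y)$. Take $F=F^{(d)}$ and $\tilde F=F^{(d')}$ with $d'$ slightly above $d$. Then $\beta=AF-A\tilde F$ is smooth and satisfies $\beta''>0$ on some non-degenerate compact interval $I\subset(0,1)$. Redefine $\beta$ outside $I$ by its tangent lines at the endpoints of $I$.

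*Step 3: the contradiction.* In (A.6) take $W(q)=\kappa q^2+\lambda\operatorname{dist}(q,I)$, with $\kappa>0$, and let $\lambda\to\infty$. The conjugate of each argument of an outer $A$ decreases to the conjugate of its restriction to $I$. By dominated convergence and an exchange of suprema, each term of (A.6) increases to its value for that restriction. Write $R(q)=\kappa q^2+AF(q)$. With all functions restricted to $I$, we obtain

$$2AR\le A(R-\beta)+A(R+\beta). \tag{A.8}$$

The distribution $\nu$ is not a point mass, and the length of the interval $R'(\operatorname{int}I)$ grows without bound with $\kappa$. We can therefore choose $\kappa$ and $x$ so that $Q$ is not almost everywhere constant on

$$\Omega=\{u:x+Q(u)\in R'(\operatorname{int}I)\}.$$

Let $\pi(u)$ minimize $R(q)-q(x+Q(u))$ over $q\in I$, and put $p=\int\pi$. Then $p$ is interior, and $\pi$ attains $AR(p)$ in (A.1). On $\Omega$, $\pi$ is interior and $R'(\pi)-Q=x$.

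By (A.1), $A(R\pm\beta)(p)\le AR(p)\pm\int\beta(\pi)$. Inequality (A.8) forces equality in both cases, so $\pi$ also attains $A(R+\beta)(p)$. Perturb $\pi$ by bounded mean-zero functions supported where $\pi$ is bounded away from the endpoints of $I$. This shows that $R'(\pi)+\beta'(\pi)-Q$ is almost everywhere constant on $\Omega$.

It follows that $\beta'(\pi)$ is constant on $\Omega$. Since $\beta''>0$, so is $\pi$, and hence so is $Q=R'(\pi)-x$. This contradicts the choice of $\Omega$. □

**Proof of Proposition 1.** Include both sets of agency steps in one model, and let $e,e'$ be their indicator vectors. An early call can be replaced by an equal late call in the same period. Hence $Z^{\tau'}\le Z^\tau$, and

$$Z(m+2\lambda e')\le Z(m+\lambda e+\lambda e')\le Z(m+\lambda e').$$

So $Z(m+\lambda e)-Z(m+\lambda e+\lambda e')$ tends to $Z^\tau(m)-Z^{\tau'}(m)$ as $\lambda\to\infty$. By Theorem 1 it is non-increasing in $m$.

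In particular, the cost under $\tau'$ minus the cost under $\tau$ is non-decreasing in the regular staff. This orders the smallest minimizers as claimed. □

We now prepare the proof of Theorem 3. When $\min(c_b,c_B)\ge c_{ot}$, it is optimal to use overtime until either the work or the overtime capacity runs out. Let $h_t$ now denote the penalty in period $t$, and let $n_t=N$ under reliable attendance. Then

$$L=\sum_{t=1}^V\big[c_{ot}z_t^++(h_t-c_{ot})(z_t-O)^+\big],\qquad z_t=(z_{t-1}-O)^++\phi_t+\theta_t-n_t-u_t, \tag{A.9}$$

with $z_0=0$. In particular, $L$ is convex in $(u_t)$.

Under the assumptions of part (b), define $g(N,M,r)=\min E[rU+L]$ for $0\le r\le c_{cw}$. This is an instance of $Z$. Let $J_t$ be its cost-to-go just after the contingent call in period $t$, and put

$$X_t=\sup\{y:J'_{t,+}(y)\le r\}\in[-\infty,\infty].$$

By convexity, it is optimal to call $u_t=\min\{M,(x-X_t)^+\}$ in state $x$. We call this the *threshold policy*.

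**Lemma A.4.** *Under the assumptions of Theorem 3(b), fix $r$ and let $N'\ge N$ and $M'\ge M>0$. The total usages of the two threshold policies satisfy $U'\le(M'/M)\,U$ on every sample path.*

**Proof.** Primes refer to the larger workforce. By (A.5) and (A.3), its cost-to-go has the smaller slope, so $X_t'\ge X_t$. Put $\rho=M'/M$ and $D_t=\sum_{j\le t}(u'_j-\rho u_j)$. We show by induction that $D_t\le0$.

The induction step is immediate unless $u_t'>\rho u_t$. In that case $u'_t>0$ and $u_t<M$. The states just after the calls then satisfy $y'_t\ge X'_t\ge X_t\ge y_t$.

Let $s<t$ be the last period that the larger workforce ended without backlog, allowing $s=0$. It has lost no labor since then and has used all its overtime. Because $N'\ge N$ and $O'\ge O$,

$$0\le y_t'-y_t\le\sum_{j=s+1}^t(u_j-u'_j).$$

Since $\rho\ge1$, this gives $D_t\le D_s\le0$. □

**Proof of Theorem 3.** (a) Each regular worker adds a fixed non-negative capacity vector, including overtime capacity. So does each contingent worker. The hiring costs are linear, so (2) follows from (1).

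(b) Define

$$H(N,M,r)=g(N,M,r)+(c_{cw}-r)GMV.$$

We use the identity $c_{cw}\max(K,v)=\max_{0\le r\le c_{cw}}\{rv+(c_{cw}-r)K\}$. It shows that $c_{cw}\max(K,EU)+EL\ge\max_rH(N,M,r)$ for every policy.

Let $\Pi$ be the set of convex combinations of the processes $(u_t)$ generated by the threshold policies, as $r$ varies. This set contains an optimal policy for every $r$. Property A.3, applied on $\Pi$, therefore gives

$$\bar C(N,M)=c_{rw}NV+c_fM+\max_{0\le r\le c_{cw}}H(N,M,r), \tag{A.10}$$

and shows that the infimum defining $\bar C$ is approached within $\Pi$.

*The bounds on $C$.* Under a threshold policy, both the call $u_t$ and the remaining state $x-u_t$ are non-decreasing in $x$. All other state transitions are non-decreasing and 1-Lipschitz. Raising one arrival by $\delta$ thus raises $U$ by an amount in $[0,\delta]$. The same holds throughout $\Pi$.

Property A.4 gives $\operatorname{Var}U\le\sigma^2$ on $\Pi$, and so

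$$E\max(K,U)\le\max(K,EU)+E(U-EU)^+\le\max(K,EU)+\sigma/2 .$$

This proves the upper bound on $C$. The lower bound is Jensen's inequality.

*Inequality (2) for $\bar C$.* The function $g$ is concave and Lipschitz in $r$. Its derivative is almost everywhere the expected usage $v(N,M,r)$ of the threshold policy. Let $r_1$ and $r_2$ be the largest maximizers of $H(N,M',\cdot)$ and $H(N',M,\cdot)$, respectively.

Suppose first that $r_1\le r_2$. Lemma A.4 gives $v(N',M,r)\le v(N,M,r)$, which is trivially true if $M=0$. Using Theorem 1 and then this inequality,

$$\begin{aligned}H(N,M',r_1)-H(N',M',r_1)&\le H(N,M,r_1)-H(N',M,r_1)\\&\le H(N,M,r_2)-H(N',M,r_2).\end{aligned}$$

Suppose next that $r_1>r_2$. Then $M>0$, because $H(N',0,\cdot)$ is constant. For almost every $r>r_2$, concavity gives $v(N',M,r)\le GMV$. With $\rho=M'/M$, Lemma A.4 then yields

$$v(N',M',r)-GM'V\le\rho\,[v(N',M,r)-GMV]\le v(N',M,r)-GMV.$$

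Thus $H(N',M',\cdot)-H(N',M,\cdot)$ is non-increasing on $[r_2,c_{cw}]$. Using Theorem 1 and then this fact,

$$\begin{aligned}H(N,M',r_1)-H(N,M,r_1)&\le H(N',M',r_1)-H(N',M,r_1)\\&\le H(N',M',r_2)-H(N',M,r_2).\end{aligned}$$

In both cases,

$$H(N,M',r_1)+H(N',M,r_2)\le\max_rH(N,M,r)+\max_rH(N',M',r).$$

By (A.10), $\bar C$ satisfies (2).

(c) Consider the non-increasing functions of a vector that satisfy (1). This class contains the non-increasing affine functions. It is closed under non-negative linear combinations and under composition with a non-decreasing convex function. By (A.9), on every demand path $L$ belongs to this class as a function of $\big((n_t),(u_t),O\big)$.

Let $N<N'$, and couple attendance so that $n_t\le n_t'$. The firm $(N,M)$ can copy the optimal calls of the firm $(N',M)$ by simulating the attendance of the missing workers. Its contingent wage bill is then the same. Such a randomized policy cannot improve on its optimal policy. Hence

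$$C(N,M)-C(N',M)+c_{rw}(N'-N)V\le E\big[L(n,u,O(N,M))-L(n',u,O(N',M))\big].$$

By the property just noted, the right side cannot decrease when $u$ and $M$ are replaced by zero. It then equals $C(N,0)-C(N',0)+c_{rw}(N'-N)V$. This proves the case of (2) in which the smaller pool is zero, and (O1) follows. □
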